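\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label=(\alph*)}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\oY}{\overline Y}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
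\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator*{\argmin}{argmin}

\title{On growth conditions and error bounds\\ at almost all Lagrange multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When Lagrange multipliers are not unique, primal-dual error bounds are obtained from second-order conditions on an individual multiplier, such as noncriticality. We show that, at almost every multiplier, growth of the objective function can replace these conditions. In an abstract setting, we first prove a \L ojasiewicz-type inequality along a subspace of multipliers which holds for every lower semicontinuous semialgebraic perturbation function. We then turn to composite problems with smooth data and a convex semialgebraic outer function. Growth of any order at a stationary point yields a primal-dual error bound with an explicit exponent at almost all multipliers, and the multipliers at which its modulus exceeds $s$ have volume $O(1/s)$ in every bounded set. Under quadratic growth, the Lipschitzian error bound holds either at almost all multipliers or at none, and first-order data decide which case occurs. In the former case, a randomized dual sequence almost surely enters the region of superlinear convergence of a Newton-type method. The rate $1/s$ is sharp, and the results fail for general convex outer functions.
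\end{abstract}

\noindent\textbf{MSC (2020)}\quad 49J52 $\cdot$ 49J53 $\cdot$ 90C31 $\cdot$ 14P10

\section{Introduction}

The local analysis of Newton-type and augmented Lagrangian methods rests on an error bound. Given a solution $\bar x$ with multiplier set $\oY$, this bound estimates the distance of a primal-dual pair $(x,y)$ to $\{\bar x\}\times\oY$ by the residual of the stationarity system, for all pairs close to some $(\bar x,\bar y)$. If $\oY$ is not a singleton, its validity depends on $\bar y$. In nonlinear programming, it holds if and only if $\bar y$ is noncritical \cite{IS12,IS15}. Benko and Mehlitz \cite{BM26} recently showed that, in full generality, it amounts to noncriticality of $\bar y$ together with two calmness-type properties of the multiplier mapping.

These characterizations test a given multiplier. They do not say whether any multiplier passes the test, or how many do. The usual way to secure the error bound is to assume that one multiplier satisfies the second-order sufficient condition in all critical directions \cite{HG99,HS23}. This is much stronger than quadratic growth, which only provides a multiplier for each direction. Even under the Mangasarian--Fromovitz constraint qualification, quadratic growth is compatible with every multiplier having negative curvature in some critical direction \cite{An00}. If the growth is of higher order, all multipliers may be critical, and the characterizations give no estimate at all. In this paper, we show that the growth of the problem nevertheless controls the error bound at almost every multiplier.

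The first part of the paper deals with an arbitrary lower semicontinuous semialgebraic function $\varphi(x,u)$ of a decision variable $x$ and a perturbation $u$. Theorem~\ref{thm:abstract} estimates the change of the function value, and the component of $u$ parallel to the multiplier set, by products of primal and dual displacements. The estimate holds near almost every multiplier, with a weakly integrable constant. It needs no convexity, qualification condition, or optimality.

The second part concerns the composite problem
\begin{equation}\label{CP}\tag{CP}
\min_x\quad f_0(x)+g(F(x)),
\end{equation}
where $f_0$ and $F$ are smooth and $g$ is semialgebraic. This covers nonlinear, second-order cone, and semidefinite programming, as well as the common spectral regularizers. Let $g$ be convex, and let \eqref{CP} have growth of order $p\ge2$ at a stationary point $\bar x$. Our main result, Theorem~\ref{thm:main}, states that near almost every multiplier the stationary pairs $(x,y)$ of the problem with canonical perturbations $(v,u)$ satisfy
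\begin{equation}\label{EB}\tag{EB}
\bigl(\norm{x-\bar x}+\dist(y,\oY)^{1/\gamma}\bigr)^{p-\gamma}\le\kappa\,(\norm v+\norm u).
\end{equation}
The number $\gamma\in(0,1]$ depends only on first-order data, and $\gamma=1$ whenever $\gph(\partial g)$ is polyhedral. In a bounded set, the multipliers which require $\kappa>s$ have volume $O(1/s)$.

For $p=2$ and $\gamma=1$, \eqref{EB} is the error bound of \cite{BM26}. We obtain that, under quadratic growth, it holds at almost all multipliers if and only if the restricted multiplier mapping is calm at one of them, see Corollary~\ref{cor:dichotomy}. In particular, for a nonlinear program with $C^2$ data, quadratic growth and the Mangasarian--Fromovitz constraint qualification imply the error bound on an open subset of $\oY$ of full measure. Newton-type iterations tend to be attracted by critical multipliers \cite{IS15}, so a statement about almost all multipliers does not by itself help an algorithm. We therefore construct a dual sequence which reaches the good multipliers with probability one, see Theorem~\ref{thm:newton}.

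Let us relate these findings to the literature. The error bounds in \cite{BM26,HS23,LP19,MS18,MS19} assume noncriticality or second-order sufficiency at the multiplier in question. Zheng and Ding \cite{ZD26} derive the error bound from quadratic growth in nonlinear semidefinite programming. They assume a joint error bound for the constraints and the complementarity condition, which makes the second-order form independent of the multiplier. For equality constraints, criticality is the vanishing of a determinant, so noncritical multipliers are dense once they exist, see \cite{IS15}. In this special case and for $p=2$, their existence can also be deduced from a classical argument on spaces of singular matrices \cite{Fl62}. The genericity results in \cite{DIL16} vary the problem and arrive at unique multipliers, whereas our problem is fixed and only the multiplier varies. Superlinear convergence under quadratic growth was obtained for nonlinear programs by Anitescu \cite{An02}, using quadratically constrained subproblems which may be nonconvex. To the best of our knowledge, \eqref{EB} at almost all multipliers and the estimate of its modulus are new already in nonlinear programming.

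Section~\ref{sec:prelim} collects notation and tools from semialgebraic geometry. The abstract inequality is proved and discussed in Section~\ref{sec:abstract}. Section~\ref{sec:composite} treats \eqref{CP}, first for convex and then for nonconvex $g$, and continues with the algorithmic consequence and with limiting examples. Section~\ref{sec:concl} concludes.

\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Fundamental notation}

We follow \cite{RW98}. All norms are Euclidean, $\partial$ and $\widehat\partial$ denote the limiting and the regular subdifferential, $g^*$ is the conjugate of $g$, $\delta_\Omega$ is the indicator function of $\Omega$, and $[\beta]_+:=\max\{\beta,0\}$. A mapping $\Upsilon$ is \emph{calm} at $(\bar w,\bar y)\in\gph\Upsilon$ if there is $\kappa>0$ such that $\dist(y,\Upsilon(\bar w))\le\kappa\norm{w-\bar w}$ for all $(w,y)\in\gph\Upsilon$ near $(\bar w,\bar y)$.

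Given an affine subspace $\cA\subset\R^m$ of dimension $\ell$, we write $V$ for its parallel subspace, and $\Pi$ and $P$ for the orthogonal projections onto $\cA$ and $V$, respectively. The symbol $\vol$ stands for $\ell$-dimensional Lebesgue measure on $\cA$, which is counting measure if $\ell=0$. For a convex set, ``almost all'' refers to this measure on its affine hull. The letter $C$ denotes positive constants which may change from line to line.

\subsection{Semialgebraic mappings}

A set is semialgebraic if it is a finite union of sets given by finitely many polynomial equations and strict inequalities. A mapping is semialgebraic if its graph is. We use the following facts, see \cite{BCR98,DM96}.
\begin{enumerate}[label=(S\arabic*)]
\item\label{S1} Sets defined from semialgebraic data by first-order formulas are semialgebraic. This applies to the graphs of subdifferentials, conjugates, and proximal mappings. A semialgebraic set-valued mapping has a semialgebraic selection on its domain.
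\item\label{S2} A semialgebraic subset of $\R^\ell$ is a null set if and only if its dimension is less than $\ell$, and its boundary is always such a set. A semialgebraic function on $\R^\ell$ is $C^1$ outside such a set. The members of a semialgebraic family of sets have a uniformly bounded number of connected components.
\item\label{S3} Let $h\colon\Theta\times(0,\infty)\to\R$ be semialgebraic. There is a finite set of rational numbers such that, for each $\theta\in\Theta$, either $h(\theta,t)=0$ for all small $t$, or $h(\theta,t)/t^r$ has a finite nonzero limit and $t\,h'_t(\theta,t)/h(\theta,t)\to r$ as $t\downarrow0$, for some $r$ in that set. In particular, a semialgebraic function of one variable grows at most polynomially at infinity.
\end{enumerate}
Fact \ref{S3} is the Puiseux expansion. The exponents form a finite set because the functions $h(\theta,\cdot)$ satisfy polynomial equations of bounded degree.

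\begin{lemma}\label{lem:chain}
Let $\varphi$ be proper, lower semicontinuous (lsc), and semialgebraic, and let $\omega\mapsto(z(\omega),w(\omega))\in\gph(\partial\varphi)$ be semialgebraic on $\Omega\subset\R^\ell$. Outside a semialgebraic set of dimension less than $\ell$, the mappings $z$ and $\varphi\circ z$ are $C^1$ and $(\varphi\circ z)'=w^\top z'$.
\end{lemma}
\begin{proof}
By the projection formula \cite[Proposition~4, Corollary~9]{BDLS07}, $\dom\varphi$ is a finite disjoint union of semialgebraic $C^1$ manifolds $X_i$ such that $\varphi|_{X_i}$ is $C^1$ and, at each point of $X_i$, every subgradient projects onto the gradient of $\varphi|_{X_i}$ in the tangent space. The formula therefore holds at all interior points of $z^{-1}(X_i)$ near which $z$ is $C^1$. Now apply \ref{S2}.
\end{proof}

Next, we bound logarithmic derivatives uniformly in a family. Estimates of this kind are classical for polynomials, and pointwise versions are used in the theory of Lipschitz stratifications \cite{NV16}.

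\begin{lemma}\label{lem:log}
Let $h\colon\R^\ell\times\Theta\to\R^j$ be semialgebraic, and let $B\subset\R^\ell$ be a ball. There is $C>0$ such that, for all $\theta\in\Theta$ and $N>0$,
\[
\vol\{a\in B\mid h'_a(a,\theta)\text{ exists and }\norm{h'_a(a,\theta)}>N\norm{h(a,\theta)}\}\le C/N.
\]
\end{lemma}
\begin{proof}
For $\ell=0$, the set is empty. Otherwise, the inequality forces $|\partial h_i/\partial a_k|>N|h_i|/\sqrt\ell$ for some $i$ and $k$. By Fubini's theorem, with the other coordinates treated as parameters, we may thus assume $\ell=j=1$.

Let $S_{\theta,N}$ be the open set of all $a\in\R$ near which $h(\cdot,\theta)$ is $C^1$ and at which $0<N|h|<|h'_a|$. It contains all but finitely many points of the set in question, and its number of components is bounded independently of $(\theta,N)$. On an interval $[a,b]\subset S_{\theta,N}$, the derivative of $\log|h|$ has constant sign and absolute value above $N$. Hence
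\[
\rho(a,b,\theta):=\max\left\{\left|\frac{h(b,\theta)}{h(a,\theta)}\right|,\left|\frac{h(a,\theta)}{h(b,\theta)}\right|\right\}\ge e^{N(b-a)}.
\]
Suppose that $N(b-a)$ is unbounded over all such $(a,b,\theta,N)$. Then
\[
\sigma\mapsto\inf\{\rho(a,b,\theta)\mid[a,b]\subset S_{\theta,N},\ N(b-a)\ge\sigma\}
\]
is a finite semialgebraic function which is at least $e^\sigma$, contradicting \ref{S3}. So each component of $S_{\theta,N}$ has length at most $C/N$.
\end{proof}

\section{A \L ojasiewicz-type inequality in an abstract setting}\label{sec:abstract}

In this section, $\varphi\colon\R^n\times\R^m\to\overline\R$ is proper, lsc, and semialgebraic, and $(\bar x,0)\in\dom\varphi$. The stationary pairs of the problem of minimizing $\varphi(x,u)-\ip vx$ over $x$ form the set
\begin{equation}\label{eq:M}
M(v,u):=\{(x,y)\mid(v,y)\in\partial\varphi(x,u)\}.
\end{equation}
We fix an arbitrary affine subspace $\cA\subset\R^m$. Later on, it will be the affine hull of the multiplier set.

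\subsection{The inequality and its modulus}

For $\zeta=(v,u,x,y)\in\gph M$, we set
\[
W(\zeta):=\varphi(x,u)-\varphi(\bar x,0)-\ip{\Pi y}u,\qquad
E(\zeta):=\norm v\norm{x-\bar x}+\norm u\dist(y,\cA).
\]

\begin{definition}\label{def:lambda}
For $a\in\cA$, the modulus $\lambda(a)\in[0,\infty]$ is the infimum of all $s>0$ such that
\begin{equation}\label{eq:loj}
|W(\zeta)|+\norm{Pu}\le s\,E(\zeta)
\end{equation}
holds for all $\zeta\in\gph M$ with $(\zeta,\varphi(x,u))$ sufficiently close to $((0,0,\bar x,a),\varphi(\bar x,0))$.
\end{definition}

As \eqref{eq:loj} does not involve $a$, the function $\lambda$ is upper semicontinuous. It is also semialgebraic.

\begin{theorem}\label{thm:abstract}
For each ball $B\subset\cA$, there is $C>0$ such that
\[
\forall s>0\colon\quad\vol\{a\in B\mid\lambda(a)>s\}\le C/s.
\]
In particular, $\lambda$ is finite outside a closed semialgebraic null set of $\cA$.
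\end{theorem}
\begin{proof}
Let $Z$ be the set of all $(a,t,s)\in\cA\times(0,\infty)^2$ for which some $\zeta\in\gph M$ satisfies
\begin{equation}\label{eq:bad}
\Pi y=a,\quad
\norm{(v,u,x-\bar x,y-a,\varphi(x,u)-\varphi(\bar x,0))}\le t,\quad
|W(\zeta)|+\norm{Pu}>sE(\zeta).
\end{equation}
By \ref{S1}, we can choose such a point $\zeta(a,t,s)$ semialgebraically on $Z$. We regard $v,u,x,y,W$, and $E$ as functions of $(a,t,s)$, and extend $W$, $x-\bar x$, and $u$ by zero outside $Z$. All constants below come from this one selection, so they do not depend on $a$, $t$, or $s$.

Fix $s>0$ and put
\[
D:=\{a\in B\mid(a,t,s)\in Z\text{ for all }t>0\}.
\]
We first show that it suffices to estimate $\vol D$. The function $\tau(a):=\inf(\{1\}\cup\{t\mid(a,t,s)\in Z\})$ is semialgebraic, hence continuous almost everywhere. If $\lambda(a)>s$, then \eqref{eq:loj} fails along a sequence $\zeta_k\to(0,0,\bar x,a)$ with $\varphi(x_k,u_k)\to\varphi(\bar x,0)$. This gives $\Pi y_k\to a$ and $\tau(\Pi y_k)\to0$. At a point of continuity of $\tau$, we obtain $\tau(a)=0$. Since \eqref{eq:bad} persists when $t$ increases, almost every $a\in B$ with $\lambda(a)>s$ belongs to $D$.

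Next, we fix $a\in D$ and differentiate with respect to $t$. For all small $t$, Lemma~\ref{lem:chain} yields
\[
W'_t=\ip v{x'_t}+\ip{y-a}{u'_t}.
\]
Apply \ref{S3} to $W$ and to the components of $x-\bar x$ and $u$, with parameter $(a,s)$. Due to \eqref{eq:bad}, we have $W\to0$ as $t\downarrow0$, so $W$ either vanishes for small $t$ or has a positive exponent. Only finitely many exponents occur. Hence there is $R\ge1$, independent of $(a,s)$, such that
\[
t\norm{x'_t}\le R\norm{x-\bar x},\qquad t\norm{u'_t}\le R\norm u,\qquad|W|\le R\,t\,|W'_t|
\]
for all small $t$. Because of $\norm{y-a}=\dist(y,\cA)$, it follows that $|W|\le R^2E$. Thus each $a\in D$ belongs, for all small $t$, to
\[
D_t:=\{a\in D\mid|W(a,t,s)|\le R^2E(a,t,s)\},
\]
and Fatou's lemma gives $\vol D\le\liminf_{k\to\infty}\vol D_{1/k}$.

Finally, we fix $t$ and differentiate with respect to $a$. Almost every $a\in D_t$ is an interior point of $\{a\mid(a,t,s)\in Z\}$ at which Lemma~\ref{lem:chain} applies. At such a point,
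\[
\forall b\in V\colon\quad W'_ab=\ip v{x'_ab}+\ip{y-a}{u'_ab}-\ip bu,
\]
and therefore
\[
\norm{Pu}\le\norm{W'_a}+\norm v\norm{x'_a}+\norm{y-a}\norm{u'_a}.
\]
Apply Lemma~\ref{lem:log} to $W$, $x-\bar x$, and $u$, with parameter $(t,s)$. For each $N>0$, it shows that $\norm{Pu}\le N(|W|+E)$ on $D_t$ outside a set of volume at most $C/N$. Outside this set, we find
\[
|W|+\norm{Pu}\le\bigl(R^2+N(R^2+1)\bigr)E.
\]
For $s\ge2R^2$ and $N:=s/(2R^2+2)$, the right-hand side is at most $sE$, which is excluded by \eqref{eq:bad}. Hence $\vol D_t\le C/N$ for all $t$, and so $\vol D\le C/s$. For $s<2R^2$, the claim holds because $\vol B$ is finite.
\end{proof}

\subsection{Discussion}

If $\cA$ is a point, then \eqref{eq:loj} is a nonsmooth form of the Bochnak--\L ojasiewicz inequality \cite{BL71}, and the differentiation with respect to $t$ follows its usual proof. The term $\norm{Pu}$ appears because $u$ acts as the derivative of the function value with respect to the multiplier. Bounding a derivative along a stratum by the distance to the stratum times a transversal derivative is the idea of the Verdier and strict Thom conditions, see \cite{KP94}. The volume estimate is in the spirit of Yomdin's quantitative Sard theorem \cite{Yo83}.

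Two features of \eqref{eq:loj} matter below. First, $\norm u$ is paired only with the dual displacement, and $\norm v$ only with the primal one. Second, the component $Pu$ is estimated at the same order as the function value. Changing the multiplier within $\cA$ changes $W$ by a multiple of $\norm{Pu}$. Thus lower bounds on the function value which come from distant multipliers become available near almost every multiplier.

\section{Consequences in composite optimization}\label{sec:composite}

\subsection{Setting and basic facts}

We associate with \eqref{CP} the functions
\[
\varphi(x,u):=f_0(x)+g(F(x)+u),\qquad\LL(x,y):=f_0(x)+\ip y{F(x)}.
\]
By \cite[Exercises~8.8 and~10.7]{RW98}, the mapping \eqref{eq:M} becomes
\[
M(v,u)=\{(x,y)\mid\nabla_x\LL(x,y)=v,\ y\in\partial g(F(x)+u)\}.
\]
We fix $\bar x$ and write $\bar z:=F(\bar x)$ and $A:=F'(\bar x)$. The restricted multiplier mapping and the multiplier set are
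\[
Y_{\bar x}(v,u):=\{y\mid(\bar x,y)\in M(v,u)\},\qquad\oY:=Y_{\bar x}(0,0).
\]

\begin{assumption}\label{ass}
The functions $f_0\colon\R^n\to\R$ and $F\colon\R^n\to\R^m$ are of class $C^p$ for an integer $p\ge2$, and $\oY\ne\emptyset$. The function $g\colon\R^m\to\overline\R$ is proper, lsc, and semialgebraic, and $\gph(\partial g)$ is closed. Moreover, $g(z_k)\to g(\bar z)$ whenever $z_k\to\bar z$ and $y_k\in\partial g(z_k)$ is bounded.
\end{assumption}

This assumption is in force unless stated otherwise. The last two requirements on $g$ hold if $g$ is convex or the indicator function of a closed set. Note that $f_0$ and $F$ need not be semialgebraic.

A multiplier $\bar y\in\oY$ is \emph{critical} if there are $d\ne0$ and $\eta\in D(\partial g)(\bar z,\bar y)(Ad)$ with $\nabla^2_{xx}\LL(\bar x,\bar y)d+A^\top\eta=0$, where $D$ is the graphical derivative. Equivalently, see \cite[Section~4.1]{BM26}, there are $(v_k,u_k,x_k,y_k)\in\gph M$ such that
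\begin{equation}\label{eq:critical}
0<t_k:=\norm{x_k-\bar x}\to0,\qquad\norm{v_k}+\norm{u_k}=o(t_k),\qquad\norm{y_k-\bar y}=O(t_k).
\end{equation}
We say that the \emph{Lipschitzian error bound} holds at $\bar y$ if, for some $\kappa>0$,
\[
\norm{x-\bar x}+\dist(y,\oY)\le\kappa(\norm v+\norm u)
\]
for all $(v,u,x,y)\in\gph M$ near $(0,0,\bar x,\bar y)$. This property is called semi-isolated calmness in \cite{BM26,MS19}. It implies that $\bar y$ is noncritical and that $Y_{\bar x}$ is calm at $((0,0),\bar y)$.

The next result transfers Theorem~\ref{thm:abstract} to the present setting. Given an affine subspace $\cA$, a point $\hat y\in\cA$, and $\gamma\in(0,1]$, consider the condition that, for all $(x,u)$ near $(\bar x,0)$,
\begin{equation}\label{eq:G}
\norm{x-\bar x}^p\le C\Bigl([\varphi(x,u)-\varphi(\bar x,0)-\ip{\hat y}u]_++\norm{Pu}+\norm{x-\bar x}^\gamma\norm u\Bigr).
\end{equation}
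Let $\tilde f_0$ and $\tilde F$ be the Taylor polynomials of degree $p$ of $f_0$ and $F$ at $\bar x$. From now on, $\lambda$ is the modulus from Definition~\ref{def:lambda} for the semialgebraic function $\tilde\varphi(x,u):=\tilde f_0(x)+g(\tilde F(x)+u)$.

\begin{proposition}\label{prop:transfer}
Let \eqref{eq:G} hold, and let $B\subset\cA$ be a ball. There is $C>0$ such that, for each $\bar y\in B$ with $\lambda(\bar y)<\infty$ and all $(v,u,x,y)\in\gph M$ sufficiently close to $(0,0,\bar x,\bar y)$,
\begin{equation}\label{eq:primal}
\norm{x-\bar x}^p\le C(1+\lambda(\bar y))\bigl(\norm v\norm{x-\bar x}+\norm u\norm{x-\bar x}^\gamma+\norm u\dist(y,\cA)\bigr).
\end{equation}
\end{proposition}
\begin{proof}
Put $t:=\norm{x-\bar x}$, $\tilde u:=u+F(x)-\tilde F(x)$, and $\tilde v:=\nabla\tilde f_0(x)+\tilde F'(x)^\top y$. Then $(\tilde v,y)\in\partial\tilde\varphi(x,\tilde u)$. Uniformly for bounded $y$, we have
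\[
\tilde u-u=o(t^p),\qquad\tilde v-v=o(t^{p-1}),\qquad\tilde\varphi(x,\tilde u)-\varphi(x,u)=o(t^p).
\]
By Assumption~\ref{ass}, $\tilde\varphi(x,\tilde u)$ is close to $\tilde\varphi(\bar x,0)=\varphi(\bar x,0)$. Hence \eqref{eq:loj} for $\tilde\varphi$ applies with $s:=1+\lambda(\bar y)$ and gives
\[
|W|+\norm{Pu}\le(1+\lambda(\bar y))E+o(t^p),
\]
where $W$ and $E$ are formed with $\varphi$ and $(v,u,x,y)$. Furthermore,
\[
\varphi(x,u)-\varphi(\bar x,0)-\ip{\hat y}u=W+\ip{\Pi y-\hat y}{Pu},
\]
and $\norm{\Pi y-\hat y}$ is bounded in terms of $B$. Insert these relations into \eqref{eq:G} and absorb the term $o(t^p)$ on the left.
\end{proof}

\subsection{Convex outer functions}\label{sec:convex}

In this subsection, $g$ is convex. Then $\oY$ is closed and convex, and we take $\cA:=\aff\oY$. We say that \eqref{CP} has \emph{growth of order $p$} at $\bar x$ if there is $\alpha>0$ such that
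\begin{equation}\label{eq:growth}
\max\{\varphi(x,u)-\varphi(\bar x,0),\norm u\}\ge\alpha\norm{x-\bar x}^p
\end{equation}
for all $x$ near $\bar x$ and all $u\in\R^m$. For $p=2$, we speak of quadratic growth. This is the notion of an essential local minimizer of second order, see e.g.\ \cite{BM23}.

\begin{remark}\label{rem:growth}
Assume the standard qualification condition $N_{\dom g}(\bar z)\cap\ker A^\top=\{0\}$. It holds if $g$ is finite-valued, and it is the Mangasarian--Fromovitz condition in nonlinear programming. Then \eqref{eq:growth} follows from the ordinary growth condition $\varphi(x,0)\ge\varphi(\bar x,0)+\alpha'\norm{x-\bar x}^p$ near $\bar x$.

Indeed, the system $(F(x),\beta)\in\epi g$ is metrically regular at $(\bar x,g(\bar z))$, see \cite[Theorem~2.87]{BS00}. Suppose that the left-hand side of \eqref{eq:growth} is at most $\varepsilon t^p$, where $t:=\norm{x-\bar x}>0$ is small. For $\beta:=\varphi(\bar x,0)+\varepsilon t^p-f_0(x)$, we have $(F(x)+u,\beta)\in\epi g$. Hence the system has a solution $(x',\beta')$ within distance $C\varepsilon t^p$ of $(x,\beta)$. This gives $\norm{x'-\bar x}\ge t/2$ and $\varphi(x',0)\le\varphi(\bar x,0)+C\varepsilon t^p$, which is impossible for small $\varepsilon$.
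\end{remark}

The behavior of the multipliers is measured by the function
\[
\psi(y):=g^*(y)+g(\bar z)-\ip y{\bar z}+\tfrac12\norm{\nabla_x\LL(\bar x,y)}^2.
\]
It is convex, lsc, semialgebraic, and nonnegative, and its zero set is $\oY$. It involves $f_0$ and $F$ only through $\nabla f_0(\bar x)$, $\bar z$, and $A$. We call $\gamma\in(0,1]$ a \emph{dual exponent} if there are $\hat y\in\oY$ and $c>0$ such that $\psi(y)\ge c\dist(y,\oY)^{2/\gamma}$ for all $y$ near $\hat y$.

\begin{lemma}\label{lem:dual}\hfill
\begin{enumerate}
\item A dual exponent always exists.
\item If $\gamma$ is a dual exponent, then for each bounded subset of $\R^m$ there is $c>0$ such that $\psi\ge c\dist(\cdot,\cA)^{2/\gamma}$ on that set.
\item If $Y_{\bar x}$ is calm at $((0,0),\hat y)$ for some $\hat y\in\oY$, then $1$ is a dual exponent.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Fix $\hat y\in\oY$. The semialgebraic function
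\[
r\mapsto\min\bigl\{1,\ \inf\{\psi(y)\mid\norm{y-\hat y}\le1,\ \dist(y,\oY)\ge r\}\bigr\}
\]
is positive for $r>0$ by lower semicontinuity. By \ref{S3}, it dominates a power of $r$ near zero.

(b) Choose $\theta\in(0,1)$ so small that $\hat y+\theta(y-\hat y)$ lies in the neighborhood from the definition for all $y$ in the given set. Convexity and $\psi(\hat y)=0$ yield
\[
\theta\psi(y)\ge\psi(\hat y+\theta(y-\hat y))\ge c\,\theta^{2/\gamma}\dist(y,\cA)^{2/\gamma}.
\]

(c) We have $\partial\psi(y)=\{u+Av\mid y\in Y_{\bar x}(v,u)\}$. Take $y$ near $\hat y$ and $w=u+Av\in\partial\psi(y)$. Let $y'$ be the projection of $y$ onto $\oY$, and put $\delta:=\norm{y-y'}$. Then $v=A^\top(y-y')$, and monotonicity of $\partial g$ gives $\ip u{y-y'}\ge0$. Hence $\norm v^2\le\ip w{y-y'}\le\norm w\delta$. If $\norm w\le\delta$, then $v$ and $u=w-Av$ are small, and calmness yields
\[
\delta\le C(\norm v+\norm u)\le C\sqrt{\norm w\delta}.
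\]
Thus $\delta\le C\norm w$ in any case, i.e., $\partial\psi$ is metrically subregular at $(\hat y,0)$. For a proper, lsc, convex function, this is equivalent to quadratic growth away from the set of minimizers near $\hat y$ \cite[Theorem~3.3]{AG08}.
\end{proof}

We can now state the main result. For $\bar y\in\oY$, let $\kappa(\bar y)\in[0,\infty]$ be the infimum of all $\kappa>0$ such that \eqref{EB} holds for all $(v,u,x,y)\in\gph M$ sufficiently close to $(0,0,\bar x,\bar y)$.

\begin{theorem}\label{thm:main}
Let $g$ be convex, let \eqref{CP} have growth of order $p$ at $\bar x$, and let $\gamma$ be a dual exponent. For each ball $B\subset\cA$, there is $C>0$ such that
\[
\forall s>0\colon\quad\vol\{\bar y\in\oY\cap B\mid\kappa(\bar y)>s\}\le C/s.
\]
Moreover, \eqref{EB} holds near every multiplier outside a closed semialgebraic set of dimension less than $\dim\oY$.
\end{theorem}

We postpone the proof in order to verify \eqref{eq:G}. The growth condition \eqref{eq:growth} charges the whole of $\norm u$, whereas \eqref{eq:G} charges only $\norm{Pu}$ in full. We remove the component $u-Pu$ by a convex combination whose cost is controlled by $\psi$.

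\begin{proposition}\label{prop:G}
Under the assumptions of Theorem~\ref{thm:main}, condition \eqref{eq:G} holds for each $\hat y\in\oY$.
\end{proposition}
\begin{proof}
Put $\Delta(z):=g(z)-g(\bar z)-\ip{\hat y}{z-\bar z}\ge0$. Then
\begin{equation}\label{eq:split}
\varphi(x,u)-\varphi(\bar x,0)-\ip{\hat y}u=\LL(x,\hat y)-\LL(\bar x,\hat y)+\Delta(F(x)+u).
\end{equation}
The function
\[
J(w):=\inf_{z,h,r}\{\Delta(z)+\tfrac12\norm h^2+\norm r\mid z-\bar z=Ah+w+r\}
\]
is convex and satisfies $0\le J(w)\le\norm w$, so $J=J^{**}$. Since $\nabla_x\LL(\bar x,\hat y+e)=A^\top e$, its conjugate $J^*(e)$ equals $\psi(\hat y+e)$ for $\norm e\le1$ and $\infty$ otherwise. For $w\in V^\perp$, we have $\ip ew\le\dist(\hat y+e,\cA)\norm w$. Hence Lemma~\ref{lem:dual}(b) yields
\begin{equation}\label{eq:J}
\forall w\in V^\perp\colon\quad J(w)\le\sup_{\delta\ge0}\bigl(\delta\norm w-c\,\delta^{2/\gamma}\bigr)=C\norm w^{2/(2-\gamma)}.
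\end{equation}

Let $(x,u)$ be near $(\bar x,0)$. We may assume $t:=\norm{x-\bar x}>0$ and $z:=F(x)+u\in\dom g$. Put $\theta:=\norm u/t^{2-\gamma}$, so that $\theta t^2=t^\gamma\norm u$. Let $\varepsilon\in(0,1)$ be a small constant to be fixed below. If $\theta\ge\varepsilon$, then $t^p\le t^2\le t^\gamma\norm u/\varepsilon$, and \eqref{eq:G} holds. If $\theta=0$, then \eqref{eq:G} follows from \eqref{eq:growth}.

Now let $0<\theta<\varepsilon$. The vector $w:=-(1-\theta)(u-Pu)/\theta$ belongs to $V^\perp$ and satisfies $\norm w\le t^{2-\gamma}$. By \eqref{eq:J}, there are $z_1$, $h$, and $r$ with
\[
z_1-\bar z=Ah+w+r,\qquad\Delta(z_1)+\norm h^2+\norm r\le Ct^2.
\]
Define
\[
x':=\bar x+(1-\theta)(x-\bar x)+\theta h,\qquad z':=(1-\theta)z+\theta z_1,\qquad u':=z'-F(x').
\]
Then $\norm{x'-x}\le C\theta t$ with $C$ independent of $\varepsilon$. We fix $\varepsilon$ such that $t/2\le\norm{x'-\bar x}\le2t$. With $Q(x):=F(x)-\bar z-A(x-\bar x)$, the choice of $w$ gives
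\[
u'=(1-\theta)(Q(x)+Pu)+\theta r-Q(x').
\]
On the ball of radius $2t$ around $\bar x$, we have $Q=O(t^2)$, $Q'=O(t)$, and $\nabla_x\LL(\cdot,\hat y)=O(t)$. Together with the convexity and nonnegativity of $\Delta$, this shows
\[
\norm{u'}\le\norm{Pu}+C\theta t^2,\quad
\LL(x',\hat y)\le\LL(x,\hat y)+C\theta t^2,\quad
\Delta(z')\le\Delta(z)+C\theta t^2.
\]
Using \eqref{eq:split} at $(x,u)$ and at $(x',u')$, we arrive at
\[
\varphi(x',u')-\varphi(\bar x,0)\le\varphi(x,u)-\varphi(\bar x,0)-\ip{\hat y}u+C(\norm{Pu}+t^\gamma\norm u).
\]
Now \eqref{eq:growth} at $(x',u')$ yields \eqref{eq:G}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bar y\in B\cap\ri\oY$ satisfy $\lambda(\bar y)<\infty$, and let $(v,u,x,y)\in\gph M$ be close to $(0,0,\bar x,\bar y)$. Then $a:=\Pi y\in\oY$, so $\delta:=\dist(y,\oY)=\dist(y,\cA)$. Put
\[
t:=\norm{x-\bar x},\qquad\pi:=\norm v+\norm u,\qquad\sigma:=t+\norm v+\norm u^{1/(2-\gamma)}.
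\]
We may assume $\sigma\le1$ and $\delta\le1$. The constants below depend on $B$ but not on $\bar y$.

We start with the dual estimate. The convex function $\psi_0:=g^*+g(\bar z)-\ip\cdot{\bar z}$ vanishes at $a$ and has the subgradient $F(x)+u-\bar z$ at $y$. Also, $\norm{A^\top(y-a)}=\norm{\nabla_x\LL(\bar x,y)}\le\norm v+Ct$. Hence
\[
\psi(y)\le\ip{A(x-\bar x)+Q(x)+u}{y-a}+\tfrac12\norm{A^\top(y-a)}^2\le C\sigma^2+\sigma^{2-\gamma}\delta.
\]
By Lemma~\ref{lem:dual}(b), the left-hand side is at least $c\,\delta^{2/\gamma}$. Comparing this with the larger term on the right gives $\delta\le C\sigma^\gamma$.

Propositions~\ref{prop:transfer} and~\ref{prop:G} now yield $t^p\le C(1+\lambda(\bar y))\pi\sigma^\gamma$. Because of $p\ge2$ and $\gamma\le1$, we also have
\[
\norm v^p\le\norm v\sigma^{p-1}\le\pi\sigma^\gamma,\qquad\norm u^{p/(2-\gamma)}\le\norm u\sigma^{p-2+\gamma}\le\pi\sigma^\gamma.
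\]
Adding these estimates shows $\sigma^{p-\gamma}\le C(1+\lambda(\bar y))\pi$. Since $t+\delta^{1/\gamma}\le C\sigma$, we obtain $\kappa(\bar y)\le C(1+\lambda(\bar y))$. The relative boundary of $\oY$ is closed and semialgebraic of dimension less than $\dim\oY$, so both claims follow from Theorem~\ref{thm:abstract}.
\end{proof}

If $f_0$ and $F$ are polynomial, then every strict local minimizer has growth of some order, by the argument used for Lemma~\ref{lem:dual}(a). Theorem~\ref{thm:main} thus applies to every strict local minimizer which admits a multiplier. For quadratic growth, it takes the form of a dichotomy.

\begin{corollary}\label{cor:dichotomy}
Let $g$ be convex, and let \eqref{CP} have quadratic growth at $\bar x$. Then the following statements are equivalent.
\begin{enumerate}
\item The mapping $Y_{\bar x}$ is calm at $((0,0),\hat y)$ for some $\hat y\in\oY$.
\item The Lipschitzian error bound holds at some multiplier.
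\item The Lipschitzian error bound holds on a relatively open subset of $\oY$ of full measure.
\end{enumerate}
In this case, the volume estimate of Theorem~\ref{thm:main} holds for its modulus.
\end{corollary}
\begin{proof}
Clearly, (c) implies (b), and (b) implies (a) by taking $x=\bar x$. If (a) holds, then Lemma~\ref{lem:dual}(c) allows us to apply Theorem~\ref{thm:main} with $p=2$ and $\gamma=1$.
\end{proof}

Statement (a) is automatic if $\gph(\partial g)$ is polyhedral \cite[Proposition~1]{Ro81}. For convex $C^2$-cone reducible constraints, it holds if one multiplier is strictly complementary \cite[Proposition~2.2]{LP19}. Compared with the characterizations in \cite[Section~4.3]{BM26} and \cite[Theorem~5.6]{MS19}, statement (c) requires no noncriticality, closedness condition, or decomposability.

Since tilt stability implies quadratic growth, the corollary also bears on Mordukhovich's conjecture that tilt stability excludes critical multipliers. Such multipliers can exist in nonlinear programming \cite[Section~6]{MS18}. Under the Mangasarian--Fromovitz condition, they form a null set.

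\subsection{Going beyond convexity}

Convexity was needed to derive \eqref{eq:G} from growth and to estimate $\dist(y,\oY)$. For nonconvex $g$, condition \eqref{eq:G} follows from the second-order sufficient condition with direction-dependent multipliers, see e.g.\ \cite{BM23}. Let $\widehat Y:=\oY\cap\widehat\partial g(\bar z)$, which is closed and convex. We denote the second subderivative of $g$ by $\mathrm d^2g$.

\begin{corollary}\label{cor:nonconvex}
Assume that, for each $d\ne0$, there is $y\in\widehat Y$ with
\begin{equation}\label{eq:SOSC}
\ip d{\nabla^2_{xx}\LL(\bar x,y)d}+\mathrm d^2g(\bar z,y)(Ad)>0.
\end{equation}
Then \eqref{eq:primal}, with $p=2$, $\gamma=1$, and $\cA=\aff\widehat Y$, holds near almost every $\bar y\in\widehat Y$. These multipliers are noncritical. If $\gph(\partial g)$ is polyhedral, the Lipschitzian error bound holds at each of them.
\end{corollary}
\begin{proof}
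Fix $\hat y\in\widehat Y$ and suppose that \eqref{eq:G} fails. Then there are $(x_k,u_k)\to(\bar x,0)$ with $t_k:=\norm{x_k-\bar x}>0$ such that each of the three terms on the right of \eqref{eq:G} is $o(t_k^2)$. Along a subsequence, $(x_k-\bar x)/t_k\to d\ne0$. Since $u_k=o(t_k)$, the points $z_k:=F(x_k)+u_k$ satisfy $(z_k-\bar z)/t_k\to Ad$. Choose $y$ for $d$ as in \eqref{eq:SOSC}. Due to $\ip{y-\hat y}{u_k}=\ip{y-\hat y}{Pu_k}=o(t_k^2)$, identity \eqref{eq:split} with $y$ in place of $\hat y$ gives
\[
\LL(x_k,y)-\LL(\bar x,y)+g(z_k)-g(\bar z)-\ip y{z_k-\bar z}\le o(t_k^2).
\]
Dividing by $t_k^2/2$ and taking the lower limit contradicts \eqref{eq:SOSC}.

Hence Proposition~\ref{prop:transfer} and Theorem~\ref{thm:abstract} apply. Along a sequence as in \eqref{eq:critical}, the right-hand side of \eqref{eq:primal} would be $o(t_k^2)$, so $\bar y$ is noncritical. Finally, if $\gph(\partial g)$ is polyhedral, then noncriticality is equivalent to the Lipschitzian error bound \cite[Section~4.2]{BM26}.
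\end{proof}

This covers rank constraints, and its last assertion covers complementarity constraints, for which $\widehat Y$ consists of the strongly stationary multipliers. The proof also shows that \eqref{eq:SOSC} implies \eqref{eq:growth} with $p=2$, without any qualification condition.

\subsection{Avoiding critical multipliers}

We return to convex $g$. The stationary pairs of \eqref{CP} are the zeros of
\[
\cR(x,y):=\bigl(\nabla_x\LL(x,y),\ F(x)-\prox_g(F(x)+y)\bigr).
\]
As a local solver, we use the Newton-type method SuperPolyak of Charisopoulos and Davis. It requires values of $\cR$, elements of its Clarke Jacobian, and solutions of linear systems. By \cite[Theorem~2.4, Corollary~2.4]{CD22}, it converges superlinearly to a zero of a locally Lipschitz mapping $\cR$ from all starting points near a zero $\bar\omega$, provided that there are $C,\nu>0$ with
\begin{equation}\label{eq:CD}
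\dist(\omega,\cR^{-1}(0))\le C\norm{\cR(\omega)},\qquad
\norm{\cR(\omega)+H(\omega'-\omega)}\le C\norm{\omega'-\omega}^{1+\nu}
\end{equation}
for all $\omega$ near $\bar\omega$, all $H$ in the Clarke Jacobian of $\cR$ at $\omega$, and all zeros $\omega'$ near $\bar\omega$.

Fix a sequence $x^k\to\bar x$, produced by any primal method, and numbers $\tau_k\downarrow0$ with $\norm{x^k-\bar x}/\tau_k\to0$. For example, $\tau_k=1/k$ works if the convergence is R-linear. Let $\xi^0,\xi^1,\dots$ be independent standard Gaussian vectors in $\R^m$. Define
\begin{align*}
T_k(\xi)&:=\argmin_y\Bigl\{g^*(y)-\ip y{F(x^k)}+\norm{\nabla_x\LL(x^k,y)}+\frac{\tau_k}2\norm{y-\xi}^2\Bigr\},\\
y^k&:=\frac1k\sum_{i=1}^kT_i(\xi^0+\xi^i).
\end{align*}
Each update of $y^k$ solves one strongly convex problem.

\begin{theorem}\label{thm:newton}
Let $g$ be convex, let \eqref{CP} have quadratic growth at $\bar x$, and let $Y_{\bar x}$ be calm at $((0,0),\hat y)$ for some $\hat y\in\oY$. Almost surely, $y^k$ converges to a noncritical multiplier at which the Lipschitzian error bound holds. If the second derivatives of $f_0$ and $F$ are locally Lipschitz, then, almost surely, SuperPolyak started at $(x^k,y^k)$ converges superlinearly to a stationary pair for all sufficiently large $k$.
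\end{theorem}
\begin{proof}
Let $\chi(y):=g^*(y)+g(\bar z)-\ip y{\bar z}+\norm{\nabla_x\LL(\bar x,y)}$. This function is lsc and nonnegative with zero set $\oY$. Replacing $\bar x$ by $x^k$ in its last two terms changes it by at most $C\norm{x^k-\bar x}(1+\norm y)$. Fix $\xi$ and compare $y:=T_k(\xi)$ with $y^*:=\proj_{\oY}(\xi)$ in the definition of $T_k$. We obtain
\[
\chi(y)/\tau_k+\tfrac12\norm{y-\xi}^2\le\tfrac12\norm{y^*-\xi}^2+o(1)(1+\norm y+\norm{y^*}).
\]
Thus $T_k(\xi)$ is bounded, and each cluster point is a point of $\oY$ nearest to $\xi$. Hence $T_k\to\proj_{\oY}$ pointwise. All these mappings are nonexpansive, so the convergence is uniform on bounded sets, and $\norm{T_k(\xi)-\proj_{\oY}(\xi)}\le C+2\norm\xi$.

Condition on $\xi^0$ and split the sum defining $y^k$ according to whether $\norm{\xi^i}\le r$. By the strong law of large numbers, the indices with $\norm{\xi^i}>r$ contribute an error which tends to zero as $r\to\infty$. Therefore, almost surely,
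\[
y^k\to\mu(\xi^0),\qquad\text{where}\quad\mu(\xi):=\mathbb E\,\proj_{\oY}(\xi+\xi^1)\in\oY.
\]
The mapping $\mu\colon\R^m\to\cA$ is smooth, and $\mu'(\xi)=\mathbb E\,\proj_{\oY}'(\xi+\xi^1)$. As $\proj_{\oY}$ is the gradient of a convex function, its derivative is symmetric and positive semidefinite almost everywhere. It equals $P$ on the nonempty open set $\Pi^{-1}(\ri\oY)$. Hence $\mu'(\xi)$ is positive definite on $V$, and $\mu$ is a submersion into $\cA$. So $\mu(\xi^0)$ almost surely avoids any given null set of $\cA$, and the first claim follows from Corollary~\ref{cor:dichotomy}.

It remains to verify \eqref{eq:CD} at $\bar\omega=(\bar x,\bar y)$ for almost every $\bar y\in\oY$. If $\cR(x,y)=(v,b)$, then $(x,y+b)\in M(v+F'(x)^\top b,-b)$. Thus the Lipschitzian error bound gives the first estimate in \eqref{eq:CD}, and it shows that the zeros near $\bar\omega$ belong to $\{\bar x\}\times\oY$.

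For the second estimate, take a semialgebraic Whitney stratification of $\gph(\prox_g)$ compatible with its subset $S:=(\bar z+\oY)\times\{\bar z\}$, see \cite{DM96}. For almost every $\bar y$, the stratum through $(\bar z+\bar y,\bar z)$ is open in $\aff S$. Let $K$ be a small closed ball in $\bar z+\cA$ around $\bar z+\bar y$ such that $K\times\{\bar z\}$ lies in this stratum. Let $\Omega\subset\R^m$ be the set of all $w$ near which $\prox_g$ is $C^1$ and its graph coincides with a stratum. This set has full measure. By Whitney's condition (b) and compactness of $K$, the quantity
\[
\sup\left\{\frac{\norm{\prox_g(w)-\bar z-\prox_g'(w)(w-w')}}{\norm{w-w'}}\ \middle|\ w\in\Omega,\ w'\in K,\ 0<\norm{w-w'}\le r\right\}
\]
tends to zero as $r\downarrow0$. It is semialgebraic in $r$, so it is at most $Cr^\nu$ for some $\nu\in(0,1]$ and all small $r$.

For $\omega=(x,y)$ and $\omega'=(\bar x,y')$, put $w:=F(x)+y$ and $w':=\bar z+y'$. Then
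\[
w-w'=F'(x)(x-\bar x)+y-y'+O(\norm{x-\bar x}^2).
\]
The smooth terms of $\cR$ have Lipschitz derivatives, and $\norm{\prox_g'(w)}\le1$ in the operator norm. Hence the second estimate in \eqref{eq:CD} holds with $H=\cR'(\omega)$ whenever $w\in\Omega$, which is the case for almost all $\omega$. The Clarke Jacobian is the convex hull of the limits of derivatives taken on any set of full measure \cite{FP87}, so the estimate extends to all its elements.
\end{proof}

\subsection{Limiting examples}

The first example, of the type considered in \cite{An00}, shows that the exceptional set can be a hypersurface and that the rate $1/s$ is exact.

\begin{example}
Let $n=m=2$, $\bar x=0$, $g=\norm\cdot_1$, and
\[
f_0(x)=-\tfrac12\norm x^2,\qquad F(x)=(x_1^2-x_2^2,\ 2x_1x_2).
\]
Then $\varphi(x,0)\ge\frac12\norm x^2$ and $\oY=[-1,1]^2$, so Theorem~\ref{thm:main} applies with $p=2$ and $\gamma=1$. All directions are critical, and $\nabla^2_{xx}\LL(\bar x,y)$ has the eigenvalues $-1\pm2\norm y$. Thus no multiplier satisfies the classical second-order necessary condition. For a unit eigenvector $d$ belonging to $2\norm y-1$, we have
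\[
(td,y)\in M\bigl(t(2\norm y-1)d,\ -t^2F(d)\bigr).
\]
Hence $\kappa(y)\ge1/\bigl|2\norm y-1\bigr|$. The multipliers on the circle $\norm y=1/2$ are critical, and $\{\kappa>s\}$ has area at least $c/s$ for large $s$ and some $c>0$.
\end{example}

\begin{example}
For $\gamma=1$ and even $p$, the exponent in \eqref{EB} is exact for $f_0(x)=x^p$, $F=0$, and $g=0$. For $p=2$ and $\gamma=1/r$ with an integer $r\ge2$, let $f_0(x)=x^2/2$, $F(x)=(x,0)$, and $\bar x=0$. Let $g$ be the support function of $G:=\{y\in\R^2\mid y_1\le-|y_2|^r\}$. Since $g\ge0$, quadratic growth holds. We have $\oY=\{0\}$ and $\psi(y)=\delta_G(y)+y_1^2/2$, so $\gamma$ is a dual exponent. For $t>0$,
\[
\bigl(t,(-t,t^\gamma)\bigr)\in M\bigl(0,(0,rt^{2-\gamma})\bigr).
\]
Thus both the primal and the dual exponent in \eqref{EB} are exact.
\end{example}

Finally, convexity of $g$ alone is not enough.

\begin{example}
Whitney \cite{Wh35} constructed a $C^2$ function on $\R^3$ which is nonconstant on an arc of critical points. After an affine change of its values and squaring, we obtain a $C^2$ function $h\ge0$ whose critical values on a compact set include $[0,1]$.

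Let $b(x):=x_1^2-x_2^2$ on $\R^4$. On the unit sphere, place one copy of $h$ in a chart contained in $\{b>0\}$ and one in a chart contained in $\{b<0\}$. Using cutoff functions, define a $C^2$ function $q\ge0$ on the sphere which equals $|b|h$ near the two compact sets and equals $1$ on $\{b=0\}$. Extend $q$ to $\R^4$ with positive homogeneity of degree two. Its gradient is Lipschitz, so $q+\frac c2\norm\cdot^2$ is convex for some $c>0$. Put $\bar x=0$ and
\[
g(z,z_5):=q(z)+\tfrac c2\norm z^2+|z_5|,\qquad f_0(x):=-\tfrac c2\norm x^2,\qquad F(x):=(x,b(x)).
\]
The function $g$ is finite and convex. The objective $q+|b|$ is positive on the sphere, so \eqref{eq:growth} holds with $p=2$ by the argument of Remark~\ref{rem:growth}. Furthermore, $\oY=\{0\}\times[-1,1]$, and $Y_{\bar x}$ is calm because $\dist(y,\oY)=\norm v$ for $y\in Y_{\bar x}(v,u)$.

By construction, for each $\beta\in[-1,1]$, the function $q/b$ has a critical point $d$ on the sphere with value $-\beta$. This function is homogeneous of degree zero, so $\nabla q(d)+\beta\nabla b(d)=0$. Consequently, for all $t>0$,
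\[
\bigl(td,\ (t\nabla q(d)+ctd,\ \beta)\bigr)\in M\bigl(0,(0,-t^2b(d))\bigr).
\]
By \eqref{eq:critical}, every multiplier is critical, and the Lipschitzian error bound holds at none of them.
\end{example}

\section{Conclusions}\label{sec:concl}

For composite problems with a convex semialgebraic outer function, the order of growth and a first-order dual exponent yield a primal-dual error bound at almost every multiplier. Under quadratic growth, calmness of the restricted multiplier mapping is the only remaining obstruction to the Lipschitzian error bound. If it is absent, suitable multipliers can be found by convex optimization and randomization.

Several questions remain. We have shown sharpness of the exponent in \eqref{EB} only in the cases $p=2$ and $\gamma=1$. Our proofs use the polynomial growth of semialgebraic functions, so they do not cover the exponential cone. The growth condition also forces $\bar x$ to be a strict local minimizer. A version of Theorem~\ref{thm:abstract} along a manifold of primal-dual solutions would be the natural tool for nonisolated minimizers.

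\end{document}
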